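# Sharp tail conditions for Bayesian estimation of a nonincreasing density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khazaei, Rousseau and Balabdaoui showed that a class of Dirichlet process and finite mixtures of uniforms is consistent in probability at every bounded nonincreasing density $f_0$ with $(1-F_0(x))(\log x)^2\to0$. We determine how far this can be improved. All priors of the class are consistent in probability at $f_0$ if and only if $\int f_0\log^+f_0<\infty$ and $(1-F_0(x))\log x\to0$. All are almost surely consistent if and only if $\int f_0|\log f_0|<\infty$.

Standard Dirichlet mixtures can also need tail conditions when the scale of the base measure is random. A gamma base measure with a gamma prior on its rate gives consistency in probability exactly when $(1-F_0(x))\log x\to0$, and almost sure consistency exactly when $E\log^+X<\infty$. We also treat base densities of order $\theta^{s-1}$ at zero and $\theta^{-1-r}$ at infinity, with a scale prior whose tails are at least polynomial. For bounded $f_0(x)\sim c_0x^{-1}(\log x)^{-1-\beta}$ with $0<\beta<1$, there is a transition at $\beta^*=\frac2\pi\arctan\sqrt{r/s}$. Above it the posterior is consistent in probability, and below it the $L_1$ distance to $f_0$ tends to 2.

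**Keywords:** Nonparametric Bayesian inference, inconsistency, monotone density, heavy tails, mixture of Dirichlet processes.

## 1 Introduction

This paper asks how heavy a tail a Bayesian estimate of a nonincreasing density can tolerate. Let $\mathcal F$ be the set of nonincreasing densities on $(0,\infty)$. By Williamson [16], its elements are the mixtures

$$f_P(x)=\int \theta^{-1}\mathbb 1_{x\le\theta}\,dP(\theta),\tag{1.1}$$

so a prior on $P$ induces a prior on $\mathcal F$. Khazaei, Rousseau and Balabdaoui [7] consider two constructions. Both use a probability measure $H$ whose density $h$ is positive on $(0,\infty)$ and satisfies $h(\theta)\ge\theta^{-a}$ for some $a>0$ and all large $\theta$.

- Dirichlet process priors: $P\sim \mathrm{DP}(H,\alpha)$ with $\alpha>0$.
- Finite mixtures: $P=\sum_{j\le K}w_j\delta_{\theta_j}$ with $K\sim Q$. Given $K$, the $\theta_j$ are the order statistics of a sample from $H$, and the weights are independent of them, with density $\pi_K$. For some positive constants,
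$$Q(K)\ge e^{-CK\log(K+1)},\qquad \pi_K(w)\ge (c/K)^K\prod_jw_j^a .$$

These are the conditions of Theorem 2.3 in [7], where we take the exponents of the weights to be uniformly bounded and write $\log(K+1)$ to accommodate $K=1$. Let $\mathcal C$ consist of these priors and of their mixtures over a hyperparameter.

Let $X^n=(X_1,\dots,X_n)$ be a sample from $f_0\in\mathcal F$, with distribution function $F_0$. A prior $\Pi$ is *consistent* at $f_0$, in probability or almost surely, if

$$\Pi(\|f-f_0\|_1>\epsilon\mid X^n)\to0\quad\text{for all }\epsilon>0\tag{1.2}$$

in that mode. We say that the posterior *collapses* if $\Pi(\|f-f_0\|_1<2-\epsilon\mid X^n)\to0$ in probability for all $\epsilon>0$.

The usual route to (1.2) is the Kullback-Leibler property of Schwartz [14]. Wu and Ghosal [17] studied it for (1.1) when $f_0$ is continuous and $\int f_0|\log f_0|<\infty$. As observed in [7], the property fails for finite mixtures whenever $f_0$ has unbounded support. A truncation argument in [7] still gives consistency in probability, provided that $f_0$ is bounded and

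$$(1-F_0(x))(\log x)^2\to0.\tag{1.3}$$

Salomond [13] and Jongbloed, van der Meulen and Pang [6] later obtained rates for bounded densities with $f_0(x)\le e^{-cx^\tau}$ at infinity. General substitutes for the Kullback-Leibler property are given by Barron [2] and by Kleijn and Zhao [8]. We know of no earlier result showing that a tail condition is necessary in this model.

The closest negative results concern models without a kernel. Freedman and Diaconis [4] showed that, on the integers, mixing a consistent prior with a point mass can destroy consistency. The counterexample in Section 2.2 adapts their idea. Linero [10] studies the inconsistency caused by a prior on $\alpha$ when the Dirichlet process is observed directly. In our hierarchical examples $\alpha$ is fixed, and the failure comes from the scale of $H$.

In Section 2.2 we find exactly the densities at which every prior in $\mathcal C$ is consistent, for each mode of convergence. The exponent 2 in (1.3) can be lowered to 1 and no further, and the two modes give different answers. Section 2.3 concerns Dirichlet mixtures with a random scale. For the conjugate gamma model, each of the two conditions at infinity is again necessary and sufficient for its mode. For base measures with polynomial tails and densities with $1-F_0(x)$ of order $(\log x)^{-\beta}$, $0<\beta<1$, we compute the critical exponent under the regularity assumptions of Section 2.3.3. Section 3 gives examples, and the longest proof is in Appendix A.

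## 2 Asymptotic behaviour of the posterior distribution

We write $\Pr$ and $E$ for probability and expectation under $f_0=f_{P_0}$. Set $T_i=\log X_i$, $T=T_1$ and $T_{(n)}=\max_{i\le n}T_i$. Since $xf(x)\le1$ for $f\in\mathcal F$, the normalized likelihood

$$L_n(P)=\prod_{i=1}^nX_if_P(X_i)$$

lies in $[0,1]$. For a finite set $U\subset\mathbb R$, put $U(t)=\min\{u\in U:u\ge t\}$, with $\min\emptyset=\infty$. The positive constants $c,C$ may change from line to line.

### 2.1 Remarks on the tail conditions

We use one condition at the origin, and a weak and a strong condition at infinity:

$$\text{(O)}\ \ ET^-<\infty,\qquad \text{(W)}\ \ \lim_{t\to\infty}t\Pr(T>t)=0,\qquad \text{(S)}\ \ ET^+<\infty .$$

Clearly (S) implies (W). Condition (O) is equivalent to $\int f_0\log^+f_0<\infty$, because on $(0,1)$

$$f_0\log^+f_0\le f_0\log(1/x)\le x^{-1/2}\log(1/x)+2f_0\log^+f_0 .$$

At infinity,

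$$\Pr(X_1\ge1/u)\le\Pr(f_0(X_1)\le u)\le\Pr(X_1>u^{-1/2})+u^{1/2}.$$

Hence (S) is equivalent to $\int f_0\log^-f_0<\infty$. The same inequalities show that (1.3) is equivalent to condition (2.8) of [7], namely $\Pr(f_0(X_1)\le u)(\log u)^2\to0$ as $u\to0$.

We shall need two elementary facts on maxima.

**(M1)** Under (W), $T_{(n)}^+/n\to0$ in probability. If (W) fails, then $\limsup_n\Pr(T_{(n)}>Mn)>0$ for every $M>0$.

**(M2)** Under (S), $T_{(n)}^+/n\to0$ almost surely. If (S) fails, then $\limsup_nT_{(n)}/n=\infty$ almost surely.

The first part of (M1) is a union bound. For the second, take $t_k\to\infty$ with $t_k\Pr(T>t_k)\ge c$ and $n=\lfloor t_k/M\rfloor$. Fact (M2) follows from the Borel-Cantelli lemmas.

### 2.2 Exact conditions for consistency over the class

**Theorem 2.1.** *Let $f_0\in\mathcal F$.*

*(i) Every prior in $\mathcal C$ is consistent in probability at $f_0$ if and only if (O) and (W) hold.*

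*(ii) Every prior in $\mathcal C$ is almost surely consistent at $f_0$ if and only if (O) and (S) hold, that is, $\int f_0|\log f_0|<\infty$.*

*Both statements remain true if $\mathcal C$ is restricted to finite mixtures. Moreover, there is a single finite mixture prior $\Pi^*\in\mathcal C$ which, among the densities satisfying (O), is consistent in probability exactly under (W), and almost surely consistent exactly under (S).*

In particular, the assumptions of [7] already imply almost sure consistency. The proof starts from a bound on prior mass.

**Lemma 2.1.** *Let $\Pi$ be one of the two types of priors in Section 1, and let $0<\delta\le1/2$. There is a constant $C_\delta$ such that, for all disjoint intervals $I_1,\dots,I_K$ and all $v_j\ge0$ with $\sum v_j\le1$,*

$$\Pi\big(P(I_j)\ge(1-\delta)v_j\text{ for all }j\big)\ge e^{-C_\delta K\log(K+1)}\prod_jH(I_j).$$

*Proof.* We may assume that $\sum v_j=1$ and that the intervals are in increasing order. For a finite mixture, require $K$ components, $\theta_j\in I_j$, and $w=(1-\delta)v+\delta y$ with $y$ in the simplex and $\min y_j\ge1/(2K)$. These weights form a set of volume $(\delta/2)^{K-1}/(K-1)!$, on which $\pi_K\ge(c/K)^K(\delta/(2K))^{aK}$.

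For the Dirichlet process, use the representation $P=\sum p_j\delta_{Z_j}$ of Sethuraman [15]. The density of $(p_1,\dots,p_K)$ is at least $\alpha^K(1-\sum_{j\le K}p_j)^\alpha$. Require $Z_j\in I_j$ and $0\le p_j-(1-\delta)v_j\le\delta/(2K)$ for $j\le K$. $\square$

**Proof of Theorem 2.1, sufficiency:**

Pointwise convergence of concave distribution functions implies almost everywhere convergence of their densities. By Scheffé's lemma, every $L_1$ ball around $f_0$ therefore contains a set $\{f\in\mathcal F:\max_{j\le l}|F(x_j)-F_0(x_j)|\le\xi\}$ with $\xi>0$. Hoeffding's inequality gives exponentially consistent tests against its complement. As in [14], it follows that for some $\kappa>0$, almost surely for large $n$,

$$\int_{\|f-f_0\|_1>\epsilon}\prod_i\frac f{f_0}(X_i)\,d\Pi\le e^{-\kappa n}.$$

Let $D_n$ be the same integral over all of $\mathcal F$. It suffices to prove that $n^{-1}(\log D_n)^-\to0$ in the required mode. This property passes to mixtures of priors: for every $\eta>0$, Fubini's theorem shows that the hyperprior mass of the components with $D_n\ge e^{-\eta n}$ tends to 1 in the same mode. We may thus assume that Lemma 2.1 applies.

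Fix integers $1/\delta\ge2$ and $R,L\ge1$. Put $I_k=(e^{k\delta},e^{(k+1)\delta}]$ and

$$f_L(x)=\int_{(e^{-L},e^L]}\theta^{-1}\mathbb 1_{x\le\theta}\,dP_0(\theta).$$

Let $U$ be a finite set of positive integers, possibly depending on the data, with $U(T_i)<\infty$ whenever $T_i>R$. Apply Lemma 2.1 to the nonzero weights among

$$v_k=(1-\delta)P_0(I_{k-1})\mathbb 1_{-L<k\delta\le L}+\frac{\delta}{2(k\delta)^2}\mathbb 1_{k\delta\in U}.$$

We have $|U|^2\le2\sum_{u\in U}u$, and $-\log H(I_{u/\delta})\le C_\delta u$ for integers $u\ge1$. So the event of the lemma has prior probability at least $\exp(-C_{L,\delta}-C_\delta\sum_{u\in U}u)$.

On this event $f_P\ge(1-\delta)^2e^{-2\delta}f_L\ge e^{-6\delta}f_L$. Also, if $T_i>R$ and $u=U(T_i)$,

$$\log\frac{f_0}{f_P}(X_i)\le-\log\{X_if_P(X_i)\}\le C_\delta+2\log u+u-T_i\le C_\delta+2\log T_i+3(u-T_i).$$

Consequently

$$-\log D_n\le C_{L,\delta}+6\delta n+\sum_{T_i\le R}\log\frac{f_0}{f_L}(X_i)+\sum_{T_i>R}(C_\delta+2\log T_i)+C_\delta G,\tag{2.1}$$

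where $G=\sum_{u\in U}u+\sum_{T_i>R}(U(T_i)-T_i)$.

Under (S), take $U=\{\lceil T_i\rceil:T_i>R\}$. Then $G\le\sum_{T_i>R}(T_i+2)$.

Under (W), fix $\eta>0$ and put $N=\lceil\eta n\rceil$. Let $U$ consist of the points

$$u_0=1,\qquad u_{j+1}=u_j+\lceil u_j^{3/2}N^{-1/2}\rceil,$$

up to the first one that is at least $N$. Since $u_{j+1}\le2u_j$, we have $u_j\le\sqrt{2N}\int_{u_j}^{u_{j+1}}t^{-1/2}dt$, and so $\sum_{u\in U}u\le6N$. For $1\le t\le N$ we have $U(t)-t\le1+t^{3/2}N^{-1/2}$. Condition (W) gives $\Pr(T_{(n)}\le N)\to1$ and

$$E[T^{3/2};0<T\le N]\le\tfrac32\int_0^Nt^{1/2}\Pr(T>t)\,dt=o(N^{1/2}).$$

By Markov's inequality, $G\le6N+\#\{i:T_i>R\}+o_P(n)$.

Finally, $E[\log(f_0/f_L)(X_1);T\le R]$ is finite for large $L$, by (O). Indeed, if $f_0$ has unbounded support, then $f_L$ is bounded below on $(0,e^R]$. Otherwise $f_L=f_0$ on $(e^{-L},\infty)$ and $f_L$ is a positive constant on $(0,e^{-L}]$. Since $f_L\uparrow f_0$, this expectation tends to 0 as $L\to\infty$. Note also that (W) implies $E[\log T;T>1]<\infty$.

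Now apply the strong law to the sums in (2.1). Choosing first $\delta$, then $R$ and $\eta$, and then $L$, makes the right side an arbitrarily small multiple of $n$, in the required mode. $\square$

**Proof of Theorem 2.1, necessity:**

Put $Y_n=\sum_iT_i^-$. If (O) holds, take $h(\theta)=(1+\theta)^{-2}$. If (O) fails, then $Y_n/n\to\infty$, so there are numbers $1\le t_n\to\infty$ and $\sigma_n$ with $\Pr(2nt_n\le Y_n\le\sigma_n)\to1$. In that case we modify $h$ on $(0,1)$, keeping it a positive density, so that $H(0,e^{-t_n})\le e^{-\sigma_n}$ for all $n$.

For $m\ge1$ define

$$B_m=\Big\{P:\ P(0,e^{-m}]\ge\tfrac12,\quad P(e^k,e^{k+1}]\ge\frac1{16(1+k^2)}\text{ for }|k|\le m\Big\}.$$

The required masses sum to less than 1. In a sample of size $K$ from $H$, each of these $2m+2$ intervals contains the order statistic of a suitable deterministic rank, except with probability exponentially small in $K$. Choose $2\le K_1<K_2<\cdots$ so that the total exceptional probability for $B_m$ is at most $1/K_m$ when $K=K_m$.

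Let $\Pi_m$ have $K_m$ components, with weights uniform on the part of the simplex that gives those ranks at least the required masses. Then $\Pi_m(B_m)\ge1-1/K_m$. Let $\Pi_0$ have $Q(K)=2^{-K}$ and uniform weights, and set

$$\Pi^*=\frac12\Pi_0+\sum_{m\ge1}\frac{\Pi_m}{2m(m+1)}.$$

This is a finite mixture prior with $Q(K)\ge2^{-K-1}$ and $\pi_K\ge2^{-K-1}$, so it belongs to $\mathcal C$. Under (O) it does not depend on $f_0$.

Keeping only the event $B_m$ under $\Pi_m$, with $m=\lceil\max|T_i|\rceil$, gives

$$\int L_n\,d\Pi^*\ge\exp\Big(-C\sum_i\log(2+|T_i|)\Big).\tag{2.2}$$

Let $\mathcal N=\{P:\|f_P-f_0\|_1<1/4\}$. For all large $m$ this set is disjoint from $B_m$. For such $m$ and any Borel set $A$,

$$\Pi_m(\mathcal N\cap\{P(A)>0\})\le\min\{1/K_m,\ K_mH(A)\}\le H(A)^{1/2}.$$

The finitely many other $\Pi_m$ have a finite mean number of components. Hence $\Pi^*(\mathcal N\cap\{P(A)>0\})\le CH(A)^{1/2}$.

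Now $L_n(P)=0$ unless $P[e^{T_{(n)}},\infty)>0$. Also, if $t\ge0$ and $P(0,e^{-t})=0$, then $f_P\le e^t$ and $L_n(P)\le e^{nt-Y_n}$. Thus

$$\int_{\mathcal N}L_n\,d\Pi^*\le Ce^{-T_{(n)}^+/2}\qquad\text{and}\qquad\int_{\mathcal N}L_n\,d\Pi^*\le e^{Cn-Y_n/2}.\tag{2.3}$$

If (O) fails, the second bound holds with probability tending to 1, by taking $t=t_n$. Under (O) it holds almost surely for large $n$, simply because $Y_n=O(n)$.

Take the geometric mean of the bounds in (2.3) and divide by (2.2). Since $C\log(2+y)\le C'+y/8$ for $y\ge0$, we obtain

$$\log\Pi^*(\mathcal N\mid X^n)\le C\sum_i\log(2+T_i^+)-\frac{T_{(n)}^+}4-\frac{Y_n}8 .\tag{2.4}$$

If $E\log(2+T^+)=\infty$, then $\limsup_n\Pr(T_{(n)}>n^2)>0$. On these events the right side of (2.4) tends to $-\infty$, so consistency in probability fails.

Otherwise the sum in (2.4) is almost surely at most $Cn$ for large $n$. Consistency in probability then fails if (O) fails, since $Y_n/n\to\infty$. It also fails if (W) fails, by (M1). If (O) holds and (S) fails, almost sure consistency fails by (M2). $\square$

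### 2.3 Dirichlet mixtures with a random scale

The prior $\Pi^*$ was built in order to fail. We now turn to ordinary hierarchical priors in the sense of Antoniak [1]. From here on $\alpha$ is fixed, $\Pi_H=\mathrm{DP}(H,\alpha)$, and $H$ is any probability measure with a positive density $h$ on $(0,\infty)$.

#### 2.3.1 Two bounds that are uniform in the base measure

Introduce latent variables $\theta_i\sim P$, with $X_i$ uniform on $(0,\theta_i]$. Their ties define a partition of $\{1,\dots,n\}$ into blocks $A$ with values $\theta_A$. By Lo [11], the posterior density of the partition and the values is proportional to

$$\prod_A\alpha\,(|A|-1)!\;h(\theta_A)\,\theta_A^{-|A|}\,\mathbb 1_{\theta_A\ge M_A},\qquad M_A=\max_{i\in A}X_i.\tag{2.5}$$

Given the latent variables, $P$ is a Dirichlet process with parameter measure $\alpha H+\sum_i\delta_{\theta_i}$.

The next two results show that the size of $n^{-1}\log h$ on compact sets governs the posterior. The first combines stick-breaking with the convexity device that Pfanzagl [12] used for maximum likelihood.

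**Proposition 2.1.** *Let $f_0\in\mathcal F$ and $\epsilon>0$. There are a compact interval $J\subset(0,\infty)$ and $\kappa>0$ such that almost surely, for all large $n$ and simultaneously for all $H$ with $\inf_Jh\ge e^{-\kappa n}$,*

$$\Pi_H(\|f-f_0\|_1>\epsilon\mid X^n)\le e^{-\kappa n}.$$

*Proof.* Choose a small $\delta>0$ with $(\epsilon-\delta)^2/4-\delta+\log(1-2\delta)>\epsilon^2/8$. Choose a density $g=\sum_{j\le m}v_jx_j^{-1}\mathbb 1_{(0,x_j]}$ with $v_j>0$ and $\|g-f_0\|_1\le\delta$. Let $J$ contain all the intervals $[x_j,(1+\delta)x_j]$.

Write $P=\sum_{j\le m}p_j\delta_{Z_j}+(1-\sum_{j\le m}p_j)P'$, where $P'\sim\Pi_H$ is independent of the other variables. With probability at least $c(\inf_Jh)^m$ we have $Z_j\in[x_j,(1+\delta)x_j]$ and $2p_j\in[(1-\delta)v_j,v_j]$ for all $j\le m$. In that case $f_P\ge(1-2\delta)(g+f_{P'})/2$. Hence

$$\int\prod_if(X_i)\,d\Pi_H\ge ce^{-m\kappa n}(1-2\delta)^n\int\prod_i\frac{g+f}2(X_i)\,d\Pi_H.\tag{2.6}$$

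Put $\varphi_f=(g-f)/(g+f)$, with $\varphi_f=-1$ where $g=0$. Then $(g+f)/2\ge fe^{\varphi_f}$. Each $\varphi_f$ is bounded by 1 and is monotone on each interval of constancy of $g$, so the total variations are uniformly bounded. By the Glivenko-Cantelli theorem, $n^{-1}\sum_i\varphi_f(X_i)\to\int\varphi_ff_0$ almost surely, uniformly over $\mathcal F$. If $\|f-f_0\|_1>\epsilon$, then

$$\int\varphi_ff_0\ge\int\varphi_fg-\delta=\frac12\int\frac{(g-f)^2}{g+f}-\delta\ge\frac{(\epsilon-\delta)^2}4-\delta .$$

By (2.6), the posterior probability in question is eventually at most $c^{-1}e^{m\kappa n-\epsilon^2n/8}$. Take $\kappa=\epsilon^2/(8(m+2))$. $\square$

In particular, a fixed base measure gives almost sure consistency at every $f_0\in\mathcal F$. The failures below are therefore due to the hyperprior.

**Proposition 2.2.** *Let $f_0\in\mathcal F$ have unbounded support and let $0<\epsilon<1$. There are a compact interval $J\subset(0,\infty)$ and $C_0>0$ such that almost surely, for all large $n$ and simultaneously for all $H$ with $\sup_Jh\le e^{-C_0n}$ and $\sup_Jh\le e^n\inf_Jh$,*

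$$\Pi_H(\|f-f_0\|_1<2-\epsilon\mid X^n)\le C_0/n.$$

*Proof.* Put $\eta=\epsilon/12$. Choose $0<x_0<b$ with $F_0(x_0)<\eta$ and $F_0(\eta b)>1-\eta$. Since $F_P(\eta b)\le P(0,b]+\eta$, the inequality $P(0,b]\le4\eta$ implies $\|f_P-f_0\|_1\ge2-\epsilon$.

Let $p=\Pr(b<X_1\le2b)>0$. Choose $0<\tau<\eta/6$ so small that

$$\frac{x_0}{3b}\Big(\frac\eta{6\tau}\Big)^{p/2}\ge e^2,\tag{2.7}$$

and put $J=[x_0,b/\tau]$. Almost surely for large $n$, at most $\eta n$ observations are below $x_0$ and at least $pn/2$ are in $(b,2b]$.

We first show that $J$ is unlikely to contain two distinct latent values. If $\theta_A<\theta_{A'}$ both lie in $J$, merge the two blocks and give their union the value $\theta_{A'}$. Let $k=|A|$ and $l=|A\cup A'|$. After integration over $\theta_A$, the ratio of (2.5) before and after merging is at most

$$\alpha H(J)\Big(\frac b{\tau x_0}\Big)^n\frac{(k-1)!\,(l-k-1)!}{(l-1)!}.$$

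The last fraction times $\binom lk$ equals $l/(k(l-k))\le2$. Sum over $k$ and over the blocks of the merged partition. The posterior probability of two distinct values in $J$ is then at most $2\alpha nH(J)(b/(\tau x_0))^n$, which is at most $e^{-n}$ if $C_0$ is large.

Given the latent variables, $P(0,x_0)$ has mean at most $\eta+\alpha/n$ and variance at most $1/n$. The mass of $P$ outside the latent values has mean at most $\alpha/n$. So, except with posterior probability $O(1/n)$ uniformly in $H$, we have $P(0,x_0)\le2\eta$, and $P$ gives mass at most $\tau$ to $J$ with one point removed.

If in addition $P(0,b]>4\eta$, that point lies in $[x_0,b]$ and has mass above $\eta$, while $P(b,b/\tau]\le\tau$. Hence one of the events

$$E_j=\{Z_j\in[x_0,b],\ p_j>\eta,\ f_P\le2\tau/b\text{ on }(b,\infty)\}$$

occurs. On $E_j$, move $Z_j$ to any point of $[2b,3b]$. This multiplies $f_P$ by at least $x_0/(3b)$ everywhere, and by at least $\eta/(6\tau)$ on $(b,2b]$. By (2.7), it multiplies the likelihood by at least $e^{2n}$. Under the prior, $Z_j\sim H$ is independent of the other variables, so

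$$\Pi_H(E_j\mid X^n)\le e^{-2n}\frac{H[x_0,b]}{H[2b,3b]}\Pi_H(p_j>\eta\mid X^n)\le e^{-n}\Pi_H(p_j>\eta\mid X^n).$$

The sum over $j$ is at most $e^{-n}/\eta$. $\square$

#### 2.3.2 Gamma base measures

Let $H_\lambda$ be the gamma distribution with fixed shape $s>0$ and rate $\lambda$. Consider the conjugate model

$$P\mid\lambda\sim\mathrm{DP}(H_\lambda,\alpha),\qquad\lambda\sim\mathrm{Gamma}(a_0,b_0),\tag{2.8}$$

with shape $a_0>0$ and rate $b_0>0$.

**Theorem 2.2.** *Let $f_0\in\mathcal F$, bounded or not. The prior (2.8) is consistent in probability at $f_0$ if and only if (W) holds, and almost surely consistent if and only if (S) holds. If (S) fails, then almost surely*

$$\liminf_n\Pi(\|f-f_0\|_1<2-\epsilon\mid X^n)=0\quad\text{for all }\epsilon>0.$$

*If $t\Pr(T>t)\to\infty$, the posterior collapses.*

**Proof of Theorem 2.2:**

By (2.5), the marginal likelihood $m_n(\lambda)$ is a positive linear combination of products $\prod_A\Phi_A(\lambda)$, where

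$$\Phi_A(\lambda)=\lambda^s\int_{M_A}^\infty\theta^{s-1-|A|}e^{-\lambda\theta}d\theta,\qquad\frac{\lambda\Phi_A'(\lambda)}{\Phi_A(\lambda)}=s-\gamma_{|A|}(\lambda M_A).$$

Here $\gamma_k(y)$ is the mean of the density proportional to $x^{s-1-k}e^{-x}$ on $[y,\infty)$. We have $y\le\gamma_k(y)\le\gamma_1(y)$, and $\gamma_1(y)\to(s-1)^+<s$ as $y\to0$. Therefore $m_n$ is nondecreasing on $(0,\lambda_n]$, where $\lambda_n=y_0e^{-T_{(n)}^+}$ and $y_0\in(0,1]$ depends only on $s$. Moreover, for all $\lambda$,

$$\lambda m_n'(\lambda)/m_n(\lambda)\le s\,\#\{i:X_i<s/\lambda\}.\tag{2.9}$$

The monotonicity gives

$$\Pi(\lambda<\lambda_n/n\mid X^n)\le\frac{\Pi(\lambda<\lambda_n/n)}{\Pi(\lambda<\lambda_n)}\le e^{b_0}n^{-a_0}.$$

Fix $\delta>0$. Almost surely $\#\{i:X_i<s/(\delta n)\}=o(n)$. By (2.9), the log posterior density of $\lambda$ eventually has derivative at most $-b_0/2$ on $[\delta n,\infty)$. Thus $\Pi(\lambda>2\delta n\mid X^n)\le e^{-b_0\delta n/2}$.

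Take $J$ and $\kappa$ from Proposition 2.1. If $\delta$ is small, $n$ is large and $T_{(n)}\le\delta n$, then $\inf_Jh_\lambda\ge e^{-\kappa n}$ for all $\lambda\in[\lambda_n/n,2\delta n]$. Averaging over the posterior of $\lambda$ gives

$$\Pi(\|f-f_0\|_1>\epsilon\mid X^n)\,\mathbb 1_{T_{(n)}\le\delta n}\to0\quad\text{a.s.}\tag{2.10}$$

Now suppose that (S) fails, so that $f_0$ has unbounded support. Given latent variables with $K$ distinct values, $\lambda$ is gamma with shape $a_0+sK$ and rate $b_0+\sum_A\theta_A$. Hence its posterior mean is at most $(a_0+sn)e^{-T_{(n)}}$. If $T_{(n)}>Mn$, then $\lambda\le e^{-Mn/2}$ except with posterior probability at most $(a_0+sn)e^{-Mn/2}$. For $M$ large, Proposition 2.2 applies to all these $H_\lambda$, and

$$\Pi(\|f-f_0\|_1<2-\epsilon\mid X^n)\,\mathbb 1_{T_{(n)}>Mn}\to0\quad\text{a.s.}\tag{2.11}$$

The theorem follows from (2.10), (2.11), (M1) and (M2). For its last assertion, note that $t\Pr(T>t)\to\infty$ implies $\Pr(T_{(n)}>Mn)\to1$. $\square$

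#### 2.3.3 Base measures with polynomial tails

In Theorem 2.2 the largest observation alone drives the scale. With a polynomially tailed base measure, many atoms pull on the scale in opposite directions, and the outcome depends on their balance.

Let $r,s>0$ and $\rho(u)=ru^++su^-$. Let $q$ be a density on $\mathbb R$ with $ce^{-\rho}\le q\le Ce^{-\rho}$, and let $H_\mu$ have density $h_\mu(\theta)=q(\log\theta-\mu)/\theta$. Thus $h_0$ is of order $\theta^{s-1}$ at zero and $\theta^{-1-r}$ at infinity, and $e^\mu$ is a scale parameter. Consider

$$P\mid\mu\sim\mathrm{DP}(H_\mu,\alpha),\qquad\mu\text{ has a density }\pi(\mu)\ge e^{-C(1+|\mu|)}.\tag{2.12}$$

This prior belongs to $\mathcal C$.

**Theorem 2.3.** *Let $f_0\in\mathcal F$ be bounded, with $f_0(x)\sim c_0x^{-1}(\log x)^{-1-\beta}$ as $x\to\infty$, where $c_0>0$ and $0<\beta<1$. Put*

$$\beta^*=\frac2\pi\arctan\sqrt{r/s}.$$

*If $\beta>\beta^*$, the prior (2.12) is consistent in probability at $f_0$. If $\beta<\beta^*$, its posterior collapses.*

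The proof is in Appendix A. We do not settle the case $\beta=\beta^*$. Since $\beta^*\to1$ as $r/s\to\infty$, these priors alone show that no exponent below 1 can replace the exponent in (1.3) for the class $\mathcal C$.

## 3 Examples

The survival functions

$$1-F_0(x)=\{\log(e+x)\}^{-\beta},\qquad\beta>0,\tag{3.1}$$

$$1-F_0(x)=\frac e{\log(e^e+x)\,\log\log(e^e+x)}\tag{3.2}$$

are convex and have bounded densities. Condition (1.3) holds only for (3.1) with $\beta>2$. The distribution (3.2) satisfies (W) but not (S). A half-Cauchy base measure with a half-Cauchy prior on its scale satisfies (2.12) with $r=s=1$, so that $\beta^*=1/2$. Table 1 collects the consequences.

| Truth | DP with fixed $H$ | Half-Cauchy, random scale | Gamma model (2.8) | $\Pi^*$ |
|---|---|---|---|---|
| (3.1), $\beta>1$ | a.s. | a.s. | a.s. | a.s. |
| (3.2) | a.s. | in probability | in probability, not a.s. | in probability, not a.s. |
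| (3.1), $1/2<\beta<1$ | a.s. | in probability | collapse | inconsistent |
| (3.1), $\beta<1/2$ | a.s. | collapse | collapse | inconsistent |

Table 1: Modes of consistency and inconsistency proved for four priors.

## A Proof of Theorem 2.3

On a compact interval, $h_\mu$ lies between two constant multiples of $e^{-\rho(-\mu)}$, uniformly in $\mu$. By Propositions 2.1 and 2.2, it suffices to show that, in probability and for all $\delta,M>0$,

$$\Pi(|\mu|>\delta n\mid X^n)\to0\ \text{ if }\beta>\beta^*,\qquad\Pi(\mu\le Mn\mid X^n)\to0\ \text{ if }\beta<\beta^*.\tag{A.1}$$

We reduce the marginal likelihood to a penalized clustering problem, as is done in the small-variance limits of Kulis and Jordan [9]. We then evaluate that problem by a local argument of the kind used in quantization theory [5].

The density of $T$ is asymptotic to $c_0t^{-1-\beta}$. For a large $B$, let $\Omega_n$ be the event

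$$-2\log n\le\min_iT_i\le0,\qquad\#\{i:T_i>t\}\le Bnt^{-\beta}\ \text{ for all }t>0.$$

Daniels' identity [3] states that the uniform empirical distribution function $\mathbb F_n$ satisfies $\Pr(\sup_u\mathbb F_n(u)/u\ge y)=1/y$ for $y\ge1$. Together with the boundedness of $f_0$, it gives $\Pr(\Omega_n^c)\le C/B+o(1)$. We may therefore work on $\Omega_n$ and let constants depend on $B$. On this event $T_{(n)}\le(Bn)^{1/\beta}$.

**Step 1: reduction to a minimization.** For an interval $I=(x,y]$, possibly unbounded, define

$$G_\mu(I)=\inf_U\Big\{\sum_{u\in U}\rho(u-\mu)+\sum_{T_i\in I}(U(T_i)-T_i)\Big\}.$$

The infimum is over finite sets $U\subset I$, which must contain $y$ if $y<\infty$. Put $G_\mu=G_\mu(\mathbb R)$. Taking unions of sets, or adding the point $y$, shows that for $x<y<y'$

$$0\le G_\mu(x,y]+G_\mu(y,y']-G_\mu(x,y']\le\rho(y-\mu).\tag{A.2}$$

Let $m_n(\mu)=\int L_n\,d\Pi_{H_\mu}$. This is the average, over the prior law of the partition, of

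$$\prod_A\int_{t_A}^\infty q(u-\mu)\exp\Big(-\sum_{i\in A}(u-T_i)\Big)du,\qquad t_A=\max_{i\in A}T_i .$$

Each partition has prior probability at least $e^{-Cn\log n}$. The function $\psi_A(u)=\rho(u-\mu)+\sum_{i\in A}(u-T_i)$ has slope at most $n+r$ everywhere, and at least 1 for $u\ge\mu$. If $\psi_A^*$ is its minimum on $[t_A,\infty)$, then

$$\frac{e^{-\psi_A^*}}{n+r}\le\int_{t_A}^\infty e^{-\psi_A}\le\{1+(\mu-t_A)^+\}e^{-\psi_A^*}.$$

The minimum of $\sum_A\psi_A^*$ over partitions is $G_\mu$. Hence

$$-Cn\log n\le\log m_n(\mu)+G_\mu\le Cn\log(n+\mu^+).$$

An optimal set for $G_\mu$ needs at most $n$ points, all at least $\min T_i$. So $\mu\mapsto G_\mu$ is $Cn$-Lipschitz, and is nonincreasing for $\mu\le\min T_i$. Bound $\int m_n\pi$ below by its part over $[\mu',\mu'+1]$. For $\mu'=O(n)$ and any Borel set $D$, this gives

$$\log\Pi(\mu\in D\mid X^n)\le\sup_{\mu\in D}\{G_{\mu'}-G_\mu+Cn\log(n+\mu^+)\}.\tag{A.3}$$

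**Step 2: small and large observations.** Suppose that a bounded interval $I$ contains $k$ of the $T_i$, and that $\rho(u-\mu)\le w$ on $I$. Use the right endpoint together with a uniformly shifted grid of spacing $g$. The mean cost is at most $w+w|I|/g+kg/2$. Optimizing over $g$ gives

$$G_\mu(I)\le\sqrt{2w|I|k}+w.\tag{A.4}$$

Apply this with $\mu=0$ to the dyadic intervals between 1 and $T_{(n)}$, and use $G_0(-\infty,1]\le Cn\log n$. We get

$$G_0\le Cn^{1/\beta}.\tag{A.5}$$

Now consider a scale $z$ with $\delta n\le z\le n^{1/\beta}$. Put $N=nz^{-\beta}$ and assume $|\mu|\le z$. Note that

$$z\sqrt N\ge cn^{(3-\beta)/2}\gg n\log n.\tag{A.6}$$

Fix $0<\eta<1$ and $R\ge2$. Apply (A.4) to $(y,2y]$ for $y=\eta z/2,\eta z/4,\dots$, down to the first $y\le1$, with $w=C(y+|\mu|)$ and $k\le Bny^{-\beta}$. One further point serves the remaining observations. Since $\beta<1$, summation gives

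$$0\le G_\mu(-\infty,\eta z]\le C\{\eta^{(1-\beta)/2}z\sqrt N+z+(n+|\mu|)\log n\}.\tag{A.7}$$

On $(Rz,\infty)$ the function $\rho(u-\mu)$ increases, so an optimal set $U$ for $G_\mu(Rz,\infty)$ can be taken among the $T_i$. Let $y=2^jRz$ with $j\ge0$. Suppose that $(y,2y]$ contains $k\ge1$ observations and $l$ points of $U$. These points cost at least $lry/2$.

Replace them by a nearly optimal set for $G_\mu(y,2y]$, and add $y$ if $j\ge1$. This does not increase $U(T_i)$ for any observation outside $(y,2y]$. Optimality and (A.4) therefore give $lry/2\le Cy\sqrt k$. Summing over $j$ yields $|U|\le CR^{-\beta/2}\sqrt N$.

The same bound holds when $\mu=0$. Changing the parameter between $\mu$ and 0 changes the cost of $U$ by $r|\mu||U|$. Thus

$$|G_\mu(Rz,\infty)-G_0(Rz,\infty)|\le CR^{-\beta/2}z\sqrt N.\tag{A.8}$$

The constants in (A.7) and (A.8) do not depend on $\eta$ or $R$.

**Step 3: observations of order $z$.** Write $\mu=xz$ with $|x|\le1$. Fix a finite subdivision of $[\eta,R]$ of mesh $\xi<1$. For one of its intervals $[t,t']$, put $I=(tz,t'z]$. Let $\rho_-$ and $\rho_+$ be the minimum and maximum of $\rho(\cdot-x)$ on $[t,t']$, and set

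$$d_-=(1-\xi)c_0(t')^{-1-\beta},\qquad d_+=(1+\xi)c_0t^{-1-\beta}.$$

Cut $I$ into $\lceil N^{2/3}\rceil$ cells of equal length $\ell$. Call $z$ *regular* if, for every interval of the subdivision, each cell contains between $d_-N\ell/z$ and $d_+N\ell/z$ observations. The cell counts are binomial with means of order $N^{1/3}$. By Chernoff's bound, for large $n$ and uniformly in $z$,

$$\Pr(z\text{ is not regular})\le CN^{2/3}e^{-cN^{1/3}}.\tag{A.9}$$

Let $z$ be regular. By (A.4),

$$G_\mu(I)\le(t'-t)\sqrt{2\rho_+d_+}\;z\sqrt N+Cz.\tag{A.10}$$

For a lower bound, put $d=d_-N/z$ and $w=z\rho_-$. Any subinterval of $I$ of length $v$ contains at least $d(v-2\ell)^+$ observations. A set $U$ with $k$ points cuts $I$ into $k$ gaps. Integrating over $v$ shows that the observations in a gap of length $g$ cost at least $d\{(g-2\ell)^+\}^2/2$. By convexity, the cost of $U$ is at least

$$wk+\frac{d\{(|I|-2k\ell)^+\}^2}{2k}.$$

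If $k\le N^{3/5}$, this is at least $(1-2N^{-1/15})|I|\sqrt{2wd}$. If $k>N^{3/5}$, it is at least

$$wN^{3/5}\ge|I|\sqrt{2wd}-\frac{d|I|^2}{2N^{3/5}}.$$

Both bounds use the arithmetic-geometric mean inequality. In either case

$$G_\mu(I)\ge\{(t'-t)\sqrt{2\rho_-d_-}-CN^{-1/15}\}\,z\sqrt N.\tag{A.11}$$

Define

$$\Psi(x)=\sqrt{2c_0}\int_0^\infty\Big(\sqrt{\rho(t-x)}-\sqrt{rt}\Big)t^{-(1+\beta)/2}dt .$$

Uniformly in $|x|\le1$, the integrand is $O(t^{-(1+\beta)/2})$ at zero and $O(t^{-1-\beta/2})$ at infinity. Summing (A.10) and (A.11) over the subdivision gives Riemann sums for the two terms of this integral on $[\eta,R]$. They converge uniformly in $x$ as $\xi\to0$. By (A.2), splitting $\mathbb R$ at the subdivision points multiplied by $z$ introduces an error $O(z)$.

Let $\zeta>0$. Choose $\eta$ and $R$ by (A.7) and (A.8), then $\xi$ small, and then $N_0$ large. In view of (A.6), for large $n$, every regular $z$ with $N\ge N_0$ and every $|x|\le1$ satisfy

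$$(\Psi(x)-\zeta)z\sqrt N\le G_{xz}-G_0\le(\Psi(x)+\zeta)z\sqrt N+Cz\log n.\tag{A.12}$$

**Step 4: the sign of $\Psi$.** By scaling, $\Psi(\pm x)=x^{1-\beta/2}\Psi(\pm1)$ for $x\ge0$. Clearly $\Psi(-1)>0$.

The derivative of $\sqrt{\rho(t-x)}$ in $x$ is $\sqrt s/(2\sqrt{x-t})$ for $t<x$, and $-\sqrt r/(2\sqrt{t-x})$ for $t>x$. Integrate it over $x\in[0,1]$ and apply Fubini's theorem. With $\mathrm B$ the beta function,

$$\Psi(1)=\frac{\sqrt{2c_0}}{2-\beta}\Big\{\sqrt s\,\mathrm B\Big(\frac12,\frac{1-\beta}2\Big)-\sqrt r\,\mathrm B\Big(\frac12,\frac\beta2\Big)\Big\}.$$

By the reflection formula, the ratio of the first beta function to the second is

$$\frac{\Gamma(\frac{1-\beta}2)\Gamma(\frac{1+\beta}2)}{\Gamma(\frac\beta2)\Gamma(1-\frac\beta2)}=\tan\frac{\pi\beta}2 .$$

Therefore $\Psi(1)$ has the sign of $\beta-\beta^*$.

**Step 5: the case $\beta<\beta^*$.** Take $\zeta=|\Psi(1)|/4$ and $z=M'n$, where $(M/M')^{1-\beta/2}\le1/4$. Then $N\to\infty$, so $z$ is regular with probability tending to 1. By (A.12),

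$$G_\mu-G_0\ge-2\zeta z\sqrt N\quad\text{for }-z\le\mu\le Mn,\qquad G_z-G_0\le-3\zeta z\sqrt N+Cn\log n .$$

The first bound extends to $\mu<-z$ by monotonicity. Now (A.3) with $\mu'=z$, together with (A.6), gives the second assertion of (A.1).

**Step 6: the case $\beta>\beta^*$.** Choose $\zeta>0$ with $\Psi(x)\ge2\zeta$ for $1/2\le|x|\le1$. Consider the scales $z_k=2^{-k}n^{1/\beta}$, for which $N=2^{\beta k}$. The bounds (A.9) are summable in $k$. So, for a large fixed $k_0$, all scales $z_k\ge\delta n$ with $k\ge k_0$ are regular with probability as close to 1 as we wish. Then (A.12), (A.6) and monotonicity give

$$G_\mu-G_0\ge cn^{(3-\beta)/2}\qquad\text{if }\mu<-\delta n\text{ or }\delta n<\mu\le z_{k_0}.\tag{A.13}$$

It remains to treat $\mu>z_{k_0}$. Fix an integer $l$, and put $e_j=(\beta/2)^j$ and $y_j=n^{1/\beta-e_j}$ for $1\le j\le l+1$. With probability tending to 1, each interval $(y_j,2y_j]$ with $j\le l$ contains at least $cn^{\beta e_j}=cn^{2e_{j+1}}$ observations.

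If a set $U$ misses one of the intervals $(y_j,y_{j+1}]$, those observations cost at least $cn^{1/\beta+e_{j+1}}$ in total. Otherwise $U$ has at least $l$ points below $\mu/2$, and they cost at least $ls2^{-k_0-1}n^{1/\beta}$. Taking $l$ large and using (A.5), we obtain $G_\mu\ge2G_0$ for all $\mu>z_{k_0}$, with probability tending to 1.

The smallest $T_i$ is at most 0. That observation and the point serving it already cost at least $\min(s,1)\mu$. Therefore

$$G_\mu-G_0\ge G_\mu/2\ge\min(s,1)\,\mu/2\qquad\text{for }\mu>z_{k_0}.\tag{A.14}$$

Since $\beta<1$, the bounds (A.13) and (A.14) dominate $n\log(n+\mu^+)$ uniformly on their ranges. Inequality (A.3) with $\mu'=0$ gives the first assertion of (A.1), which completes the proof. $\square$
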